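# Archimax Survival Copulas under Dependent Censoring: Sharp Identification and Root-n Inference from a Short Follow-Up Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dependent censoring when every censored subject stays under observation for a further time $h>0$. The survival copula is an unknown Archimax copula, a class containing all max-stable and all strict Archimedean copulas. Both margins are unknown, continuous and strictly decreasing, and there are no covariates. Under an overlap condition, we prove that any window, however short, identifies everything that unlimited follow-up would identify. This includes the event survival function over the whole study period, which is not identified when $h=0$. On any interval ending before the study does, that function satisfies a Lipschitz bound in the Kolmogorov distance between observable laws, with a constant depending on the true law. No smoothness is assumed, and singular copulas are allowed. We deduce a root-$n$ estimator and a finite-sample confidence band of root-$n$ width. For max-stable copulas, we find the sharp identified set of the censoring margin. If, in addition, the marginal hazards are Lipschitz and the marginal and cause-specific hazards are bounded away from zero and infinity, the minimax risk is of order $(nh)^{-1/2}$, up to a factor logarithmic in $1/h$.

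## 1 Introduction

Let $T$ be an event time and $C$ a censoring time. The usual record $(T\wedge C,\mathbf 1_{\{T\le C\}})$ does not determine the law of $T$ when the two times may be dependent (Tsiatis, 1975; Peterson, 1976). A known copula restores identification (Zheng and Klein, 1995; Rivest and Wells, 2001), but an unknown Archimedean copula does not (Wang, 2012). Methods that learn the dependence therefore use further information. Heckman and Honoré (1989) use a regression structure, and Czado and Van Keilegom (2023) use parametric margins and a parametric copula. Two recent papers identify a nonparametric Archimedean generator. Tedesco (2026) needs a covariate that affects only the censoring margin, and Jimenez and Laverny (2026) need parametric margins.

Gueye, Helali and Wade (2026), whose work is our starting point, ask instead how identification depends on what is recorded. In their common-shock model, max-stability leads to the copulas of Marshall and Olkin (1967), and recording the ties $T=C$ identifies the whole law. That conclusion relies on a feature of the model: its shocks hit both times at once. If a shock causes dropout now and the event later, the copula can still be max-stable, yet no ties occur and even the law of $T$ is unidentified (Example 3).

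This suggests looking at near ties. We suppose that the event is still recorded when it occurs less than $h$ after censoring, as in the safety follow-up that trials conduct after treatment stops. The case $h=0$ is ordinary censoring, and $h=\infty$ is the semi-competing risks scheme of Fine, Jiang and Chappell (2001). In contrast to double sampling (Frangakis and Rubin, 2001), no dropout is followed for long. It is known that data near the diagonal carry information on dependence. Crowder (1996) used ties in discrete time to assess independence, and Oakes (1989) showed that the cross-ratio determines a smooth Archimedean generator.

We show that a window suffices for the Archimax class of Capéraà, Fougères and Genest (2000). The model has four unknown functions: a generator, a stable-tail dependence function, and two continuous, strictly decreasing margins. We assume that at each time either event can have occurred without the other. Our main result is the inequality

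$$\sup_{t\le\tau_0}|\widetilde S_T(t)-S_T(t)|\le\kappa\,\|\widetilde S-S\|_h .$$

Here $\tau_0$ precedes the end of the study, $\|\widetilde S-S\|_h$ is the Kolmogorov distance between the observable laws, and $\kappa$ depends on the true law $S$ but not on the competing Archimax law $\widetilde S$. We also prove that all windows $h>0$ give the same identified sets.

The inequality yields root-$n$ inference without smoothing. For comparison, the Archimax procedures of Chatelain, Fougères and Nešlehová (2020) and Dietrich and Trutschnig (2026) use completely observed pairs. For max-stable laws with regular hazards, we give an explicit estimator and show that the effective sample size is $nh$, up to a logarithmic factor.

The proof rests on the rigidity of a scaling symmetry. It extends, in our setting, the classical analysis of symmetries of smooth planar three-webs (Cartan, 1908) to approximate symmetries of nonsmooth functions. Regularity is gained by integrating over one variable, a standard device for functional equations (Járai, 2005).

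Section 2 sets up the model and Section 3 describes its symmetry. Sections 4 and 5 treat identification and inference. Section 6 discusses limitations, and Appendix A contains the proofs.

## 2 Archimax Laws and Observation Schemes

### 2.1 The latent model

A *generator* is a convex decreasing bijection $\psi:[0,\infty)\to(0,1]$. A *stable-tail dependence function* is a convex function $\ell$ on $[0,\infty)^2$, homogeneous of order one, with $x\vee y\le\ell(x,y)\le x+y$. A *clock* is an increasing homeomorphism of $[0,\infty)$. Let $\mathcal A$ be the class of survival functions

$$S(t,s)=\mathbb P(T>t,C>s)=\psi\big(\ell(x(t),y(s))\big),\tag{2.1}$$

where $x$ and $y$ are clocks. Every such choice defines a law (Capéraà, Fougères and Genest, 2000), with margins $S_T=\psi\circ x$ and $S_C=\psi\circ y$.

**Example 1 (Max-stable copulas).** Take $\psi(z)=e^{-z}$. This gives all max-stable survival copulas, and $x,y$ are the cumulative hazards. We call these laws *max-stable*. The common-clock model of Gueye, Helali and Wade is the case where $x=a\Psi$, $y=b\Psi$ and

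$$-\log S(t,s)=a\Psi(t)+b\Psi(s)-(a+b-1)\Psi(t\wedge s).$$

**Example 2 (Archimedean copulas).** Take $\ell(x,y)=x+y$. This gives all strict Archimedean copulas, including shared frailty models and the Frank family with dependence of either sign.

**Example 3 (A delayed common shock).** Let $E_1,E_2,E_3$ be independent exponential variables with rates $1,1-\beta,\beta$, where $0<\beta<1$. Put $T=E_1\wedge2E_3$ and $C=E_2\wedge E_3$. Then

$$-\log S(t,s)=t+(1-\beta)s+\beta\max(t/2,s).$$

The law is max-stable and $S_T(t)=e^{-(1+\beta/2)t}$. Ties have probability zero, and both cause-specific hazards equal one. Thus the law of the minimum and its cause does not depend on $\beta$.

Fix a study horizon $\tau<\infty$.

**Assumption 2.1 (Overlap).** For every $t\in(0,\tau)$, both $\mathbb P(T\le t<C)$ and $\mathbb P(C\le t<T)$ are positive.

Equivalently, $\ell(x(t),y(t))>x(t)\vee y(t)$. This holds in Examples 2 and 3, and in the common-clock model when $a,b<1$.

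### 2.2 Observation with a window

Put

$$Z=T\wedge C,\qquad Z_h=T\wedge(C+h).$$

The *record* is $(Z\wedge\tau,Z_h\wedge\tau)$. For $h>0$ and before the horizon, it reveals the usual mark $\delta=\mathbf 1_{\{T\le C\}}=\mathbf 1_{\{Z_h=Z\}}$. It also reveals $T$ whenever $T<C+h$. By the scheme $h=0$ we mean observation of $(Z,\delta)$. Define

$$\mathcal B_h=\{(t,s):0\le s\le t\le s+h,\ t<\tau\},\qquad \|f\|_h=\sup_{\mathcal B_h}|f|.$$

**Proposition 2.2 (Observable band).** *For any law of positive times $(T,C)$, we have $S(t,s)=\mathbb P(Z_h>t,Z>s)$ on $\mathcal B_h$. For two such laws, $\|\widetilde S-S\|_h$ is the uniform distance between the joint survival functions of their records.*

In particular, two laws are observationally equivalent exactly when they agree on $\mathcal B_h$. The margin $S_T(t)=S(t,0)$ is directly visible for $t\le h$.

## 3 Max-Stability and Dilations of the Clocks

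For $\theta>0$, define the *dilations*

$$\sigma_1^\theta=x^{-1}(\theta x),\qquad\sigma_2^\theta=y^{-1}(\theta y),\qquad\sigma_0^\theta=\psi(\theta\psi^{-1}).$$

All three maps are strictly increasing, and the homogeneity of $\ell$ gives

$$S(\sigma_1^\theta t,\sigma_2^\theta s)=\sigma_0^\theta\big(S(t,s)\big).\tag{3.1}$$

For a max-stable law, $\sigma_0^\theta$ is the known map $z\mapsto z^\theta$. With differentiable clocks, this leads to an explicit formula for $S_T$.

Let $f_j$ be the subdensity of $Z$ on $\{\delta=j\}$, and put $G=-S\log S$. Define two observable probabilities,

$$p(t)=\mathbb P(\delta=1\mid T=t,\ T<C+h),\qquad q(t)=\mathbb P(T\ge C+h\mid C=t,\ \delta=0).$$

**Proposition 3.1 (Recursion under max-stability).** *Let $0<h<\tau$ and let $S$ be max-stable. Suppose that $x,y$ have continuous positive derivatives on $[0,\tau]$ and that $f_0,f_1>0$ almost everywhere there. Then $R=xf_1/x'$ satisfies, almost everywhere,*

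$$\begin{aligned}R(t)&=p(t)\,G(t,0),&&t<h,\\ R(t+h)&=p(t+h)\big[G(t+h,t)-q(t)\{G(t,t)-R(t)\}\big],&&t<\tau-h.\end{aligned}\tag{3.2}$$

*Moreover, $x(t)=x(h)\exp\int_h^t f_1/R$ for $h\le t<\tau$.*

In the full class $\mathcal A$, the map $\sigma_0^\theta$ is unknown and densities need not exist, so a different argument is required.

## 4 Identification

### 4.1 Stable identification of the event survival function

**Theorem 4.1 (Lipschitz stability).** *Let $S\in\mathcal A$ satisfy Assumption 2.1, and let $h>0$ and $0<\tau_0<\tau$. There is a finite constant $\kappa=\kappa(S,h,\tau_0,\tau)$ such that*

$$\sup_{t\le\tau_0}|\widetilde S_T(t)-S_T(t)|\le\kappa\,\|\widetilde S-S\|_h\qquad\text{for every }\widetilde S\in\mathcal A.\tag{4.1}$$

The competitor $\widetilde S$ need not satisfy Assumption 2.1, and its four components need not be close to those of $S$.

The idea of the proof is as follows. If the two laws are close on the band, a small dilation of $\widetilde S$ nearly preserves the level curves of $S$. Every such map is nearly affine on a suitable scale. A bounded number of its iterates then carries any $t\le\tau_0$ into $[0,h]$, where the margin is visible.

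### 4.2 Sharp identified sets

**Theorem 4.2 (All windows identify the same quantities).** *Let $S\in\mathcal A$ satisfy Assumption 2.1 and let $h>0$. A law $\widetilde S\in\mathcal A$ is observationally equivalent to $S$ if and only if $\widetilde S=S$ on $\{0\le s\le t<\tau\}$. Thus every functional has the same identified set in $\mathcal A$ as it would have if all censored subjects were followed to the horizon.*

The censoring time is still unobserved after an event. For max-stable laws, the remaining uncertainty about its margin is a single number. Put

$$\phi(z)=\ell(1,z),\qquad z_*=\sup_{0<t<\tau}y(t)/x(t).$$

**Corollary 4.3 (The censoring margin).** *Let $S$ be max-stable and satisfy Assumption 2.1, and let $h>0$. Among max-stable laws, the sharp identified set of the censoring survival function on $[0,\tau)$ is*

$$\{S_C^{\gamma}:\ \phi'(z_*-)\le\gamma\le\phi(z_*)/z_*\}$$

*if $z_*<\infty$, and is $\{S_C\}$ if $z_*=\infty$.*

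In the common-clock model, this says that the censoring loading ranges over $[1-a,1]$. That is the interval found by Gueye, Helali and Wade. With a window, it remains valid against all max-stable competitors.

**Remark 4.4 (Role of the hypotheses).** Example 3 shows that $h>0$ is needed. Some restriction on the copula is needed, because $T$ can be moved freely within $[C+h,\infty)$ without changing the record. Overlap cannot simply be dropped either. For exponential $C$, the choices $T=2C$ and $T=\max(2C,3C-h)$ give max-stable laws with the same record and different event margins beyond $2h$.

*Table 1. Identification on $[0,\tau)$ under Assumption 2.1.*

| Quantity | Class | $h=0$ | Any $h>0$ |
|---|---|---|---|
| Event margin $S_T$ | Archimax | not identified in general | point identified |
| $S(t,s)$ for $s\le t$ | Archimax | not identified in general | point identified |
| Censoring margin $S_C$ | max-stable | not identified in general | sharp interval of powers |

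## 5 Inference

### 5.1 Estimation and confidence bands over the Archimax class

Consider $n$ independent records from a law $S^0$. Define

$$\widehat S_n(t,s)=\frac1n\sum_{i=1}^n\mathbf 1_{\{Z_{h,i}>t,\ Z_i>s\}},\qquad e_n=\|\widehat S_n-S^0\|_h .$$

By the inequality of Kiefer (1961), there is a universal constant $c_0$ such that, for every law and every $n$,

$$\mathbb P(\sqrt n\,e_n>z)\le c_0e^{-z^2},\qquad z>0.\tag{5.1}$$

Let $\check S_n\in\mathcal A$ minimize $\|\cdot-\widehat S_n\|_h$ to within $1/n$. A measurable choice is obtained by searching a countable dense subset of $\mathcal A$. For $0<\alpha<1$, put $z_\alpha=\sqrt{\log(c_0/\alpha)}$ and

$$\mathcal C_n=\{\widetilde S\in\mathcal A:\|\widetilde S-\widehat S_n\|_h\le z_\alpha/\sqrt n\}.$$

The *confidence band* is the pointwise envelope of the event margins in $\mathcal C_n$. An empty band has width zero.

**Theorem 5.1 (Root-$n$ inference).** *Let $S,h,\tau_0,\kappa$ be as in Theorem 4.1.*

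*(i) For every $S^0\in\mathcal A$ and every $n$, the band contains the whole curve $S^0_T$ with probability at least $1-\alpha$.*

*(ii) If $S^0=S$, then*

$$\sup_{t\le\tau_0}|\check S_{n,T}(t)-S_T(t)|\le\kappa(2e_n+1/n),$$

*and the width of the band on $[0,\tau_0]$ is at most $2\kappa(e_n+z_\alpha/\sqrt n)$. Both bounds have expectation $O(n^{-1/2})$.*

*(iii) For an arbitrary law $S^0$,*

$$\sup_{t\le\tau_0}|\check S_{n,T}(t)-S^0_T(t)|\le\kappa(2e_n+1/n)+(2\kappa+1)\|S^0-S\|_\infty .$$

Part (iii) combines (4.1) with the usual robustness of minimum-distance estimators (Donoho and Liu, 1988).

### 5.2 The cost of a short window under max-stability

Fix $K\ge2$. Let $\mathcal M_K$ be the class of max-stable laws satisfying the following conditions on $[0,\tau]$:

- the marginal hazards $x',y'$ are $K$-Lipschitz, with values in $[1/K,K]$;
- both cause-specific hazards $f_j(t)/S(t,t)$ are at least $1/K$ almost everywhere.

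No smoothness is required of $\ell$.

We discretize (3.2). Let $N=\lceil\sqrt{nh}\,\rceil$, $t_j=jh/N$ and $I_j=(t_{j-1},t_j]$, and put

$$p_j=\mathbb P(\delta=1\mid T\in I_j,\ T<C+h),\qquad q_j=\mathbb P(T\ge C+h\mid C\in I_j,\ \delta=0),$$

$$F_j=\mathbb P(Z\in I_j,\delta=1),\qquad G_j=G(t_j,t_j),\qquad G_j^*=G(t_j+h,t_j).$$

Split the sample into four parts of size $\lfloor n/4\rfloor$. Use one part each to estimate $(p_j)$, $(q_j)$, $(F_j)$ and $S$ by empirical proportions, with $0/0=0$. Put $\widehat G=\Gamma(\widehat S)$, where $\Gamma\in C^2[0,1]$ is a fixed function equal to $-z\log z$ on $[e^{-2K\tau},1]$. Define

$$\widehat R_j=\widehat p_j\widehat G(t_j,0)\quad(j\le N),\qquad \widehat R_{j+N}=\widehat p_{j+N}\big[\widehat G_j^*-\widehat q_j(\widehat G_j-\widehat R_j)\big].\tag{5.2}$$

Let $\widehat x(h)$ be the projection of $-\log\widehat S(h,0)$ onto $[h/K,Kh]$, and let $c_K=e^{-2K\tau}/(2K^3)$. The estimator of $S_T(t)$ is $e^{-\widehat x(t)}$, where

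$$\widehat x(t)=\widehat x(h)\exp\sum_{h<t_j\le t}\frac{\widehat F_j}{\max(\widehat R_j,\ c_Kt_j)}.\tag{5.3}$$

**Theorem 5.2 (Minimax risk).** *Fix $t\in(0,\tau)$. There are constants $c_1,c_2>0$, depending only on $K,t,\tau$, such that for $0<h\le t$ and $nh\ge1$,*

$$\frac{c_1}{\sqrt{nh}}\le\inf_{\widehat s}\sup_{S\in\mathcal M_K}\mathbb E\,|\widehat s-S_T(t)|\le\frac{c_2\log(e\tau/h)}{\sqrt{nh}}.$$

*The infimum is over all estimators based on $n$ records. The estimator $e^{-\widehat x(t)}$ satisfies the upper bound.*

Uniformly consistent estimation over $\mathcal M_K$ is therefore possible even with a shrinking window, provided that $nh/\log^2n\to\infty$.

## 6 Conclusion and Discussion

Exact ties identify dependence in a simultaneous-shock model. Under overlap, near ties identify the event survival function throughout the Archimax class, and they do so stably enough for root-$n$ inference. Lengthening the window can improve precision but does not change what is identified.

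Several limitations remain. Follow-up within the window must be complete, and the target is the event time that occurs whether or not the subject drops out. The constant $\kappa$ comes from a compactness argument, so it is not explicit, and we do not claim that it is uniform over $\mathcal A$. We do not address the computation or the limit law of $\check S_n$. Finally, we have not determined whether the logarithm in Theorem 5.2 is necessary.

## Appendix A. Proofs

### A.1 Proof of Proposition 2.2

For $t,s\in[0,\tau)$,

$$\{Z_h>t,\ Z>s\}=\{T>t\vee s,\ C>s\vee(t-h)\}.$$

The point $(t\vee s,\ s\vee(t-h))$ belongs to $\mathcal B_h$, and it equals $(t,s)$ when $(t,s)\in\mathcal B_h$. Both claims follow. ∎

### A.2 Proof of Proposition 3.1

Let $f_1^*$ be the subdensity of $T$ on $\{T<C+h\}$, and $f_0^*$ that of $C$ on $\{T\ge C+h\}$. Then $p=f_1/f_1^*$ and $q=f_0^*/f_0$.

The partial derivatives $\ell_1,\ell_2$ are monotone functions of $x/y$, defined outside a countable set. Euler's identity $x\ell_1+y\ell_2=\ell$ holds for their limits from either side. For each $s$,

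$$\mathbb P(T\in dt,\ C>s)=S(t,s)\,x'(t)\,\ell_1(x(t),y(s)+)\,dt.$$

The right side is nonincreasing and right-continuous in $s$, so it gives a conditional law of $C$ given $T$. The symmetric formula holds for $T$ given $C$.

It follows that $f_1(t)$ and $f_0(t)$ are the limits of $-\partial_tS$ and $-\partial_sS$ at $(t,t)$, taken from inside the band. Likewise, $f_1^*(t+h)$ and $f_0^*(t)$ are their limits from inside at $(t+h,t)$. With $\xi=x/x'$ and $\zeta=y/y'$, Euler's identity gives

$$\begin{aligned}\xi(t)f_1(t)+\zeta(t)f_0(t)&=G(t,t),\\ \xi(t+h)f_1^*(t+h)+\zeta(t)f_0^*(t)&=G(t+h,t),\\ \xi(t)f_1^*(t)&=G(t,0)\qquad(t<h).\end{aligned}\tag{A.1}$$

Eliminating $\zeta$ yields (3.2). The last claim follows from $f_1/R=x'/x$. ∎

### A.3 Three lemmas on approximate symmetries

Fix $S\in\mathcal A$ satisfying Assumption 2.1. Identify $(t,s)\in(0,\infty)^2$ with $z=(u,v)=(\log x(t),\log y(s))$, and put

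$$r=u-v,\qquad g(r)=\log\ell(e^r,1),\qquad m(z)=\log\ell(e^u,e^v)=v+g(r).$$

The function $\ell$ is a supremum of linear forms with nonnegative coefficients, so $g$ is convex. Its right derivative $\mu=\mu(r)$ is nondecreasing with values in $[0,1]$, and $\nabla m=(\mu,1-\mu)$ almost everywhere.

Since $g(r)-\max(r,0)\to0$ as $|r|\to\infty$, the set $\mathcal O=\{m>u\vee v\}$ corresponds to an open interval of values of $r$. On compact subsets of $\mathcal O$, $\mu$ is bounded away from $0$ and $1$. By Assumption 2.1, $\mathcal O$ contains the diagonal $\{0<s=t<\tau\}$. Define

$$\mathcal D=\mathcal O\cap\{0<s<t<(s+h)\wedge\tau\}.$$

This open set is connected. From any of its points one can increase $s$ until the diagonal is close, and then travel alongside the diagonal.

A *chain* $\Omega\subset\mathcal D$ is a finite union of nondegenerate compact axis-parallel rectangles whose interiors have connected union. Its projections on the two axes are intervals $U$ and $V$. Let $\mathcal V(\Omega)$ be the space of pairs $(A,B)\in C(U)\times C(V)$ for which there is a bounded Borel function $W$ with

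$$\mu(u-v)A(u)+\{1-\mu(u-v)\}B(v)=W(m(u,v))\quad\text{a.e. on }\Omega.\tag{A.2}$$

This space contains the pair $(1,1)$.

**Lemma A.1 (Infinitesimal symmetries).** *There is $c\ge1$ such that every solution of (A.2) has the form*

$$A=b_0+b_1e^{-cu},\qquad B=b_0+b_2e^{-cv},\qquad W(w)=b_0+b_3e^{-cw}\ \text{ a.e.}$$

*If $\dim\mathcal V(\Omega)>1$, then $\mu'/\{\mu(1-\mu)\}=c$ almost everywhere on $\Omega$. Otherwise $b_1=b_2=b_3=0$, and any $c\ge1$ will do.*

*Proof.* First suppose that $A,B,W$ are smooth and solve (A.2) on a connected open set $\Omega'\subset\mathcal D$. By the right-continuity of $\mu$, the equation holds everywhere on $\Omega'$. Put $E=A(u)-B(v)$. If $E\equiv0$, then $A=B$ is constant. Assume that $E\not\equiv0$.

On $\{E\ne0\}$ we have $\mu=\{W(m)-B\}/E$. For fixed $v$, this is a differential equation for $g$ with smooth right side, so $g$ is smooth there. The operator $(1-\mu)\partial_u-\mu\partial_v$ annihilates $W(m)$. Applying it to (A.2) gives

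$$(\partial_u+\partial_v)E=-c(r)E,\qquad c(r)=\frac{\mu'}{\mu(1-\mu)}.\tag{A.3}$$

Here $c(r)\ge1$, because $\log\{\mu/(1-\mu)\}-r=\log(\ell_1/\ell_2)(e^r,1)$ is nondecreasing.

Applying $\partial_u+\partial_v$ once more gives $A''-B''=c^2E$. Thus both $cE$ and $c^2E$ have zero mixed derivative:

$$c''E+c'(A'+B')=0,\qquad(c^2)''E+(c^2)'(A'+B')=0.$$

Subtracting $2c$ times the first equation from the second leaves $2(c')^2E=0$. So $c$ is locally constant on $\{E\ne0\}$, and (A.3) gives $A''=-cA'$ and $B''=-cB'$ there.

Let $O\subset\Omega'$ be the open set where $(A',B')\ne0$. It contains $\{E\ne0\}$ by (A.3), and this subset is dense in $O$. The smooth function $-(A'A''+B'B'')/(A'^2+B'^2)$ extends $c$ to $O$ and has zero gradient.

On a component of $O$, therefore, $c$ is constant and $(e^{cu}A',e^{cv}B')$ is a nonzero constant vector. By continuity the component is closed in $\Omega'$, so it equals $\Omega'$. This gives the formulas for $A$ and $B$, and their constant terms agree by (A.3). The set $\{E=0\}$ lies in a line, so $c(r)=c$ almost everywhere.

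For a general solution, convolve $A,B,W$ with the same mollifier. Since $m(u+a,v+a)=m(u,v)+a$, equation (A.2) persists on the union of the slightly shrunken open rectangles, which is connected. Unless $A=B$ is constant, the smooth case applies with $E\not\equiv0$ for all sufficiently narrow mollifiers. The exponent $c$ is then determined by $\mu$. The formulas for $(A,B)$ describe a finite-dimensional space, so they pass to the limit.

Finally, (A.2) shows that $e^{cm}\{W(m)-b_0\}$ is almost everywhere a function of $r$ alone. As $(m,r)$ are bi-Lipschitz coordinates and the domain is connected, this function is constant. ∎

Consider continuous maps $\sigma(u,v)=(\sigma_1(u),\sigma_2(v))$ on $\Omega$, and write $|\sigma|=\sup_\Omega|\sigma z-z|_\infty$. For $\varepsilon\ge0$, call $\sigma$ an *$\varepsilon$-symmetry* if, for all $z,z'\in\Omega$,

$$m(z)\le m(z')-\varepsilon\quad\Longrightarrow\quad m(\sigma z)\le m(\sigma z')+\varepsilon.$$

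**Lemma A.2 (Compactness).** *Let $\sigma_n$ be $\varepsilon_n$-symmetries with $0<d_n=|\sigma_n|\to0$ and $\varepsilon_n/d_n\to0$. Then a subsequence of $(A_n,B_n)=(\sigma_n-\mathrm{id})/d_n$ converges uniformly to a nonzero element of $\mathcal V(\Omega)$.*

*Proof.* Write $m(\Omega)=[w_-,w_+]$. On this interval, define

$$k_n(w)=\max\{m(\sigma_nz):z\in\Omega,\ m(z)\le w\},$$

and put $k_n(w)=w-d_n$ for $w<w_-$. Since $|m\circ\sigma_n-m|\le d_n$, the function $k_n$ is nondecreasing and $W_n=(k_n-\mathrm{id})/d_n$ is bounded by one. With $w=m(z)$, the symmetry property gives

$$k_n(w-\varepsilon_n)-\varepsilon_n\le m(\sigma_nz)\le k_n(w).$$

Put $Q_n=\mu A_n+(1-\mu)B_n-W_n(m)$. The last display and the convexity of $g$ yield

$$|Q_n|\le2\{\mu(r+2d_n)-\mu(r-2d_n)\}+\frac{k_n(w)-k_n(w-\varepsilon_n)+\varepsilon_n}{d_n}.$$

The first term has integral at most $8d_n$ in $r$. The second has integral $O(\varepsilon_n/d_n)$ over $w\in[w_-,w_+]$. Along a horizontal or vertical segment in $\Omega$, both $|dr|$ and $|dw|$ are comparable to arc length. Hence the integral of $|Q_n|$ over such a segment tends to zero, uniformly in the segment.

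Let $I\times[v_0,v_1]$ be one of the rectangles. Multiply the definition of $Q_n$ by $1-\mu=\partial_vm$ and integrate in $v$. Uniformly in $u\in I$,

$$A_n(u)\int_{v_0}^{v_1}\mu(1-\mu)\,dv=\int_{m(u,v_0)}^{m(u,v_1)}W_n(w)\,dw-\int_{v_0}^{v_1}(1-\mu)^2B_n(v)\,dv+o(1).$$

By monotonicity, $\int|\mu(u-v)-\mu(u'-v)|\,dv\le|u-u'|$. So all three integrals are Lipschitz in $u$, uniformly in $n$, and the first is bounded away from zero. Thus $A_n$ is within $o(1)$ of a bounded, uniformly Lipschitz sequence. The same holds for $B_n$.

The Arzelà–Ascoli theorem gives a subsequence converging uniformly to a pair $(A,B)$ of norm one. Since $Q_n\to0$ in $L^1(\Omega)$, we may also assume that $Q_n\to0$ almost everywhere. Then (A.2) holds with $W=\limsup W_n$. ∎

Write $\Omega^\rho=\Omega+[-\rho,\rho]^2$. Call a chain *good* if, for some $\rho>0$,

$$\Omega^\rho\subset\mathcal D\qquad\text{and}\qquad\dim\mathcal V(\Omega^\rho)=\dim\mathcal V(\Omega).$$

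By Lemma A.1, restriction to a smaller chain is injective. Thus $\dim\mathcal V(\Omega^\rho)$ is nonincreasing in $\rho$ and takes values in $\{1,2,3\}$. Every chain therefore has a good thickening. Since $\mathcal D$ is connected, each of its compact subsets lies in a good chain.

With $c$ as in Lemma A.1, put $X=e^{cu}$, $Y=e^{cv}$ and $M=e^{cm}$.

**Lemma A.3 (Rigidity).** *Let $\Omega$ be a good chain. There is $\eta_0>0$ with the following property. For every $\varepsilon$-symmetry $\sigma$ with $|\sigma|\le\eta_0$, there are $\lambda\in[1/2,2]$ and $b_1,b_2,b_3$ such that*

$$(X,Y,M)\circ\sigma=\lambda(X,Y,M)+(b_1,b_2,b_3)+O(\varepsilon)\quad\text{uniformly on }\Omega.\tag{A.4}$$

*The implied constant does not depend on $\sigma$ or $\varepsilon$.*

*Proof.* By Lemma A.1, the pairs $(XA,YB)$ with $(A,B)\in\mathcal V(\Omega)$ form a finite-dimensional space $\mathcal L$ of pairs

$$\Xi_b=b_0(X,Y)+(b_1,b_2).$$

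As a function of $(X,Y)$, $M$ is locally Lipschitz and homogeneous of order one. Since $\Omega$ is good, (A.2) extends to $\Omega^\rho$, where it reads $b_1\partial_XM+b_2\partial_YM=b_3$ almost everywhere. Let $\pi_b$ be the map

$$(X,Y)\mapsto(1+b_0)(X,Y)+(b_1,b_2).$$

For small $\Xi_b\in\mathcal L$, homogeneity and integration along segments give

$$M\circ\pi_b=(1+b_0)M+b_3\quad\text{on }\Omega^{\rho/2}.\tag{A.5}$$

Fix a bounded linear projection $\Pi$ of $C(U)\times C(V)$ onto $\mathcal L$. Given $\sigma$ with $|\sigma|$ small, define $b$ and $\sigma'$ by

$$\Xi_b=\Pi\{(X,Y)\circ\sigma-(X,Y)\},\qquad\sigma'=\pi_b^{-1}\circ\sigma.$$

Both $|b|$ and $|\sigma'|$ are $O(|\sigma|)$. By (A.5), $\sigma'$ is a $2\varepsilon$-symmetry. Moreover,

$$(X,Y)\circ\sigma'-(X,Y)=\frac{(X,Y)\circ\sigma-(X,Y)-\Xi_b}{1+b_0}\in\ker\Pi.\tag{A.6}$$

We claim that $|\sigma'|=O(\varepsilon)$ if $\eta_0$ is small enough. Otherwise there are $\varepsilon_n$-symmetries $\sigma_n$ with $|\sigma_n|\to0$ and $|\sigma_n'|>n\varepsilon_n$. By Lemma A.2, a subsequence of $(\sigma_n'-\mathrm{id})/|\sigma_n'|$ converges to a nonzero $(A,B)\in\mathcal V(\Omega)$. Dividing (A.6) by $|\sigma_n'|$ and passing to the limit shows that $c(XA,YB)$ belongs to $\mathcal L\cap\ker\Pi=\{0\}$. This is a contradiction.

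Now $\sigma=\pi_b\circ\sigma'$ and (A.5) give (A.4), with $\lambda=1+b_0$. ∎

### A.4 Proof of Theorem 4.1

Put $\varepsilon=\|\widetilde S-S\|_h$. The margins differ by at most $\varepsilon$ on $[0,h\wedge\tau_0]$, so we may assume that $h<\tau_0$. We may also assume that $\varepsilon$ is below a positive threshold independent of $\widetilde S$, since the left side of (4.1) is at most one. No constant below depends on $\widetilde S$.

*Step 1: a dilation of the competitor.* Choose $t_1\in(0,h)$ with $S(t_1,t_1)>S_T(h)$, and choose $t_2\in(\tau_0,\tau)$. For small $d>0$, the arc $\{(t,t-d):t_1\le t\le t_2\}$ lies in $\mathcal D$. Take a good chain $\Omega$ containing this arc, and put $\eta=\min(\eta_0,\rho)$.

Consider the dilations $(\widetilde\sigma_1^\theta,\widetilde\sigma_2^\theta)$ of $\widetilde S$, read in the coordinates $(u,v)$ of $S$. Their size on $\Omega$ is continuous in $\theta$, vanishes at $\theta=1$, and tends to infinity as $\theta\downarrow0$. Choose $\theta<1$ for which the size is exactly $\eta$, and call this dilation $\sigma=(\sigma_1,\sigma_2)$. Then $\sigma\Omega\subset\Omega^\rho$, which lies in the band.

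We have $S=\psi(e^m)$, and $w\mapsto\psi(e^w)$ is decreasing and locally bi-Lipschitz. Let $z,z'\in\Omega$. If $m(z')-m(z)$ is at least a suitable multiple of $\varepsilon$, then $S(z)\ge S(z')+2\varepsilon$, and hence $\widetilde S(z)\ge\widetilde S(z')$. By (3.1), $\widetilde S(\sigma z)\ge\widetilde S(\sigma z')$. Therefore $S(\sigma z)\ge S(\sigma z')-2\varepsilon$. So $\sigma$ is an $O(\varepsilon)$-symmetry, and (A.4) holds.

*Step 2: a recursion for the error.* Put $\chi(w)=\psi(w^{1/c})$, so that $S=\chi(M)$ and $S_T=\chi(X)$. Define

$$\widetilde X=\chi^{-1}(\widetilde S_T),\qquad D=\widetilde X-X.$$

Let $t\in[h,\tau_0]$. For small $\varepsilon$, the choice of $t_1$ gives

$$\widetilde S(t,t-d)\le\widetilde S_T(t)\le\widetilde S_T(h)\le\widetilde S(t_1,t_1-d).$$

Since $\Omega$ is connected, some $z\in\Omega$ satisfies $\widetilde S(z)=\widetilde S_T(t)$. By (3.1), $\widetilde S(\sigma z)=\widetilde S_T(\sigma_1t)$. Thus $\widetilde X(t)=M(z)+O(\varepsilon)$, and by (A.4),

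$$\widetilde X(\sigma_1t)=M(\sigma z)+O(\varepsilon)=\lambda\widetilde X(t)+b_3+O(\varepsilon).$$

Subtracting the first component of (A.4) gives

$$D(\sigma_1t)=\lambda D(t)+b_3-b_1+O(\varepsilon).$$

On $[\sigma_1h,h]$, $X$ stays in the fixed interval $[e^{-c\eta}X(h),X(h)]$, so $D=O(\varepsilon)$ there. Taking $t=h$ shows that $b_3-b_1=O(\varepsilon)$. Consequently,

$$|D(t)|\le2|D(\sigma_1t)|+O(\varepsilon),\qquad h\le t\le\tau_0.\tag{A.7}$$

*Step 3: the number of iterations is bounded.* Put $\nu=|1-\lambda|+|b_1|$. By (A.4) and Step 2, $\sigma$ changes both $u$ and $m$ by $O(\nu+\varepsilon)$ on $\Omega$. Since $\partial_vm$ is bounded away from zero on $\Omega^\rho$, it also changes $v$ by $O(\nu+\varepsilon)$. Hence $\eta=O(\nu+\varepsilon)$, and $\nu$ is bounded away from zero for small $\varepsilon$.

On $[t_1,t_2]$ we have

$$0\le X(t)-X(\sigma_1t)=(1-\lambda)X(t)-b_1+O(\varepsilon).$$

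The affine function $(1-\lambda)X-b_1$ is thus at least $-O(\varepsilon)$ at both ends of $[X(t_1),X(t_2)]$. At one of these ends it is at least a fixed positive multiple of $\nu$. It is therefore bounded away from zero on the interior interval $[X(h),X(\tau_0)]$.

Each application of $\sigma_1$ to a point of $[h,\tau_0]$ thus lowers $X$ by at least a fixed amount. After a bounded number of applications, the point lies in $[\sigma_1h,h]$. Iterating (A.7) gives $D=O(\varepsilon)$ on $[h,\tau_0]$. Since $\chi$ is locally Lipschitz on $(0,\infty)$, (4.1) follows. ∎

### A.5 Proof of Theorem 4.2

Sufficiency follows from Proposition 2.2. Conversely, suppose that $\widetilde S=S$ on $\mathcal B_h$. Exhaust $\mathcal D$ by an increasing sequence of good chains. By Lemma A.1, one exponent $c$ serves for all of them.

On each chain, the dilations $\widetilde\sigma^\theta=(\widetilde\sigma_1^\theta,\widetilde\sigma_2^\theta)$ with $\theta$ near one are $0$-symmetries, so (A.4) is exact. Read $\widetilde\sigma_1^\theta,\widetilde\sigma_2^\theta,\widetilde\sigma_0^\theta$ on the scales $X,Y,\chi^{-1}$, respectively. These three maps are then affine, with a common slope, on the ranges of $X,Y,M$ over the chain. Those ranges exhaust the intervals

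$$(0,X(\tau)),\qquad(0,Y(\tau)),\qquad(0,M(\tau,\tau)).$$

Any dilation with $\theta<1$ is an iterate of dilations arbitrarily near the identity. These move points toward zero, and the orbit of a compact subinterval stays in a compact subinterval. So for every $\theta<1$, the three maps are affine with a common slope $\lambda$ on all compact subintervals, and hence on the whole intervals. Each map tends to zero at zero, so the intercepts vanish. The homogeneity of $M$ now gives

$$S(\widetilde\sigma^\theta z)=\chi(\lambda M(z))=\widetilde\sigma_0^\theta(S(z)),\qquad z=(t,s)\in[0,\tau)^2.$$

By (3.1), we also have $\widetilde S(\widetilde\sigma^\theta z)=\widetilde\sigma_0^\theta(\widetilde S(z))$.

Suppose that $t-s>h$. The orbit of $z$ tends to the origin, so some $\theta$ gives $\widetilde\sigma_1^\theta t-\widetilde\sigma_2^\theta s=h$. The two laws agree at that point of the band. Since $\widetilde\sigma_0^\theta$ is injective, they agree at $z$. ∎

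### A.6 Proof of Corollary 4.3

Let $\widetilde S$ be max-stable and observationally equivalent to $S$. In the preceding proof, $\widetilde\sigma_0^\theta$ is then the power map, so $\lambda=\theta^c$ and $y(\widetilde\sigma_2^\theta s)=\theta y(s)$. The clock $\widetilde y$ satisfies the same identity by definition. Hence $\widetilde y=\gamma y$ on $[0,\tau)$ for some $\gamma>0$.

By Theorem 4.2, $\widetilde x=x$ on $[0,\tau)$, and $\widetilde\phi(z)=\widetilde\ell(1,\gamma z)$ equals $\phi(z)$ for $z<z_*$. The function $\widetilde\phi$ is convex and satisfies

$$\max(1,\gamma z)\le\widetilde\phi(z)\le1+\gamma z.\tag{A.8}$$

If $z_*=\infty$, this forces $\gamma=1$. Otherwise it gives $\phi'(z_*-)\le\gamma\le\phi(z_*)/z_*$.

Conversely, take $\gamma$ in this interval. It is positive, because Assumption 2.1 gives $\phi(z_*)>1$. Define $\widetilde\phi$ by extending $\phi$ linearly beyond $z_*$ with slope $\gamma$. This function is convex with slopes at most $\gamma$. As $\phi(z)/z$ is nonincreasing, it satisfies (A.8). It therefore defines a stable-tail dependence function $\widetilde\ell$. With the clocks $x$ and $\gamma y$, the resulting law agrees with $S$ on $\{s\le t<\tau\}$. ∎

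### A.7 Proof of Theorem 5.1

If $S^0\in\mathcal A$, then (5.1) gives $\mathbb P(S^0\in\mathcal C_n)\ge1-\alpha$. This proves (i). The definition of $\check S_n$ gives

$$\|\check S_n-S\|_h\le2\|\widehat S_n-S\|_h+1/n\le2e_n+2\|S^0-S\|_\infty+1/n.$$

When $S^0=S$, each $\widetilde S\in\mathcal C_n$ satisfies $\|\widetilde S-S\|_h\le e_n+z_\alpha/\sqrt n$. Theorem 4.1 and the triangle inequality now give the bounds in (ii) and (iii). Integrating (5.1) gives $\mathbb Ee_n=O(n^{-1/2})$. ∎

### A.8 Proof of Theorem 5.2

**Lower bound.** The laws of Example 3 belong to $\mathcal M_K$. If $E_3\ge h$, then $2E_3\ge C+h$. Hence the record is a function of

$$\big(E_1,\ E_2\wedge h,\ E_3\wedge h,\ (C-h)_+\big).$$

The conditional law of the last entry given the others does not depend on $\beta$. For exponential variables with rates $a,a'$ censored at $h$, the Kullback–Leibler divergence is

$$(1-e^{-ah})\{a'/a-1-\log(a'/a)\}\le h(a-a')^2/a'.$$

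For $\beta,\beta'\in[1/4,3/4]$, the divergence between the two samples is therefore at most $8nh(\beta-\beta')^2$.

Take $\beta=1/2$ and $\beta'=1/2+1/(4\sqrt{nh})$. By Pinsker's inequality, the total variation distance is at most $1/2$. The sum of the two risks of any estimator is thus at least half the difference between the two values of $S_T(t)$. That difference is of order $(nh)^{-1/2}$.

**Upper bound.** Write $\lesssim$ for inequality up to a constant depending on $K$ and $\tau$, and put $L=\log(e\tau/h)$. We may assume that $N$ exceeds a large multiple of $L$, since otherwise the bound is trivial. Only bins contained in $(0,t]$ are used.

*Discretization.* The functions $\xi,\zeta,G$ are Lipschitz, and all subdensities are bounded. Put $R_j=\xi(t_j)F_jN/h$, so that $R_j\ge2c_Kt_j$. Averaging (A.1) over bins shows that $(R_j)$ satisfies (5.2) with the true coefficients, up to an error $O(h/N)$ at each step. Let $R_j^0$ be the exact solution with the true coefficients. Since $p_{j+N}q_j\le1$,

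$$|R_j^0-R_j|\lesssim t_j/N\quad(j>N).\tag{A.9}$$

The sum of the terms $F_j/R_j$ is a Riemann sum for $\int1/\xi$, with error $O(j^{-2})$ on bin $j$. Hence

$$\log\frac{x(t)}{x(h)}=\sum_{h<t_j\le t}\frac{F_j}{R_j}+O(1/N).\tag{A.10}$$

*Errors in $p_j$ and $q_j$.* The denominators of $\widehat p_j$ and $\widehat q_j$ have means $\gtrsim nh/N\gtrsim N$, and there are at most $2\tau N/h$ of them. By Chernoff's inequality, all are $\gtrsim N$ outside an event of probability $O(1/N)$. That event contributes $O(1/N)$ to the risk.

From now on, condition on such values of the denominators. The variables $\widehat p_j,\widehat q_j$ are then independent and unbiased, with variances $\lesssim(1-p_j)/N$ and $\lesssim(1-q_j)/N$.

Let $\bar R_j$ solve (5.2) with $\widehat p,\widehat q$ and the true $G$. Then $\mathbb E\bar R_j=R_j^0$, and the sequences in different residue classes modulo $N$ are independent. Write the recursion as

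$$\bar R_{j+N}=\widehat p_{j+N}\big[(G_j^*-G_j)+(1-\widehat q_j)G_j+\widehat q_j\bar R_j\big].\tag{A.11}$$

Since $|G_j^*-G_j|\lesssim h$ and $G_j\lesssim t_j$, induction gives $|\bar R_j|\lesssim t_j$. Put $a_j=p_{j+N}q_j$. Conditioning on $\bar R_j$ yields

$$\operatorname{Var}\bar R_{j+N}\le a_j^2\operatorname{Var}\bar R_j+O\{(1-a_j)t_{j+N}^2/N\}.$$

A second induction gives

$$\operatorname{Var}\bar R_j\lesssim t_j^2/N.\tag{A.12}$$

*Errors in $G$.* We have $1-S(t_j,t_j)\lesssim t_j$ and $S(t_j,t_j)-S(t_j+h,t_j)\lesssim h$. Since $\Gamma$ is $C^2$, the mean absolute error of $\widehat G_j$ is $O(\sqrt{t_j/n})$. That of $\widehat G_j^*-\widehat G_j$ is $O(\sqrt{h/n})$, as is that of $\widehat G(t_j,0)$ for $j\le N$. These errors are independent of $\widehat p$ and $\widehat q$. Induction in the form (A.11), conditionally on $\widehat p$ and $\widehat q$, gives

$$\mathbb E|\widehat R_j-\bar R_j|\lesssim(t_j/h)\sqrt{h/n}+\sqrt{t_j/n}\lesssim t_j/N\quad(j>N).\tag{A.13}$$

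*The final sum.* Replacing $\widehat F_j$ by $F_j$ in the sum in (5.3) produces a centered error. Its variance, given the other subsamples, is $\lesssim n^{-1}\sum_{j>N}F_j/t_j^2\lesssim N^{-2}$.

The function $\varphi_j(z)=1/\max(z,c_Kt_j)$ has Lipschitz constant $O(t_j^{-2})$. Because $R_j\ge2c_Kt_j$, for all real $z$,

$$\left|\varphi_j(z)-\frac1{R_j}+\frac{z-R_j}{R_j^2}\right|\lesssim\frac{(z-R_j)^2}{t_j^3}.$$

Combining this with (A.9), (A.12) and (A.13), we obtain

$$\varphi_j(\widehat R_j)-\frac1{R_j}=-\frac{\bar R_j-R_j^0}{R_j^2}+\Delta_j,\qquad\mathbb E|\Delta_j|\lesssim\frac1{Nt_j}.$$

Since $F_j\lesssim h/N$, the remainders contribute $\sum_{j>N}F_j\,\mathbb E|\Delta_j|\lesssim L/N$.

Within each block $kN<j\le(k+1)N$, the linear terms are independent and centered. By (A.12), their sum with weights $F_j$ has standard deviation $O(1/(kN))$. Summing over $1\le k\le\tau/h$ again gives $O(L/N)$.

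Finally, $\mathbb E|\log\widehat x(h)-\log x(h)|\lesssim h^{-1}\sqrt{h/n}\lesssim1/N$. Together with (A.10), these estimates give $\mathbb E|\log\widehat x(t)-\log x(t)|\lesssim L/N$. The map $z\mapsto\exp(-e^z)$ is Lipschitz, which completes the proof. ∎
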